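# ON THE CONVERGENCE OF FOLDED SLICED INVERSE REGRESSION FROM A RANDOM START

Claude

*Autonomous unpublished manuscript*

Folded sliced inverse regression reduces a $p_L\times p_R$ predictor by minimizing a nonconvex objective with randomly started alternating least squares. We prove that this algorithm, reusing the same data at every step, finds the global minimizer at sample sizes nearly linear in $p=p_L+p_R$. Suppose that the predictor is matrix normal with a well-conditioned row covariance, that $p_L\asymp p_R$, that the folding dimensions are fixed and known, and that the slice means determine the folding subspace. For any fixed link and number of slices, $n\ge p^{1+\varepsilon}$ then suffices with probability tending to one. When $n=p^{1+\varepsilon}$, the estimate is asymptotically orthogonal to the truth before $1/\varepsilon$ updates and consistent afterwards. For a binary response, and for Gaussian trace regression of any fixed rank, the factor $p^\varepsilon$ can be replaced by an explicit $p^{o(1)}$. If no bound on the number of updates is required, $n\ge Cp$ suffices for a binary response and sub-Gaussian predictors with a density and a nearly separable covariance.

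**1. Introduction.** When each subject in a study supplies a matrix, such as a recording over channels and times, there are often far more entries than subjects. Dimension folding [Li, Kim and Altman (2010)] replaces the $p_L\times p_R$ predictor $X$ by a $d_L\times d_R$ matrix $\alpha^TX\beta$ such that $Y\perp\!\!\!\perp X\mid\alpha^TX\beta$. The number of parameters is then of order $p=p_L+p_R$ instead of $p_Lp_R$. The price is that the eigenvalue problem of sliced inverse regression (SIR) is replaced by a nonconvex minimization. Folded-SIR minimizes

$$
(1)\qquad \sum_{j=1}^s\hat\pi_j\big\|\hat\Sigma^{-1/2}\operatorname{vec}(\bar X_j)-\hat\Sigma^{1/2}\operatorname{vec}(af_jb^T)\big\|^2
$$

over $a\in\mathbb R^{p_L\times d_L}$, $b\in\mathbb R^{p_R\times d_R}$ and $f_1,\dots,f_s\in\mathbb R^{d_L\times d_R}$. Here $\hat\pi_j$ and $\bar X_j$ are the proportion and the centered mean of the $j$th slice, and $\hat\Sigma$ is the unstructured sample covariance, inverted in the Moore–Penrose sense.

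Li, Kim and Altman draw $a$ and $f$ with independent standard normal entries and then cycle through least squares in $b$, $a$ and $f$. Their theory identifies the global minimizer of the population objective. It does not say whether the algorithm finds the global minimizer of (1), and hence whether the saving in parameters is realized.

The same gap is present for $s=1$, where the iteration is alternating least squares for low-rank trace regression. Jain, Netrapalli and Sanghavi (2013) prove convergence from a spectral start. For a random start, the closest work is that of Lee and Stöger (2023), who treat a noiseless rank-one target with $n$ of order $p$ times a power of $\log p$. Chandrasekher, Lou and Pananjady (2024) treat a rank-one model with fresh data at each step. We know of no corresponding result for higher rank or for several slices. General theorems on alternating methods give stationary points [Li, Wang and Yang (2026)], or second-order stationary points under nondegeneracy hypotheses [Li, Zhu and Tang (2019)].

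We obtain three results, all for fixed and known $d_L,d_R$. The first two assume a matrix normal predictor with well-conditioned row covariance, $p_L\asymp p_R$, and slice means that determine the folding subspace.

1. For any number of slices and any folding dimensions, the algorithm converges to the global minimizer with probability tending to one if $n\ge p^{1+\varepsilon}$. Its error is $O_P(\sqrt{p/n})$ after a bounded number of updates, and we identify the update at which it becomes consistent (Theorems 1 and 2). In trace regression this error is of minimax order [Candès and Plan (2011)].
2. For a binary response, or trace regression of any fixed rank, it suffices that $\log(n/p)/\sqrt{\log p}\to\infty$. In rank one, $n/p\to\infty$ suffices. The same error is reached after $O\{1+\log p/\log(n/p)\}$ updates (Theorem 3).
3. For a binary response, convergence holds at the linear sample size $n\ge Cp$, for sub-Gaussian predictors with a density and a nearly separable covariance. Here we do not bound the number of updates (Theorem 4 and Corollary 1).

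The difficulty is that, for $n\ll p^2$, the early iterates fit almost pure noise. The matrices $f_j$ are refitted to that noise, and they determine how the slices are combined to amplify the signal. The resulting linear map can be singular and changes at every cycle, so a true direction might be lost. We show that the noise follows a recursion on a tree which is rational in the starting values. It therefore suffices to find one start at which no direction is lost, and we construct one explicitly.

Section 2 describes the iteration, and Section 3 treats local convergence. Section 4 studies the iteration with the signal removed. Section 5 proves the first result and Section 6 the other two. Section 7 notes what remains open.

**2. The folding iteration.** We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The projections onto $\operatorname{span}(a)$ and its orthogonal complement are $P_a$ and $P_a^\perp$. For an $s$-tuple $M=(M_1,\dots,M_s)$ of matrices, let $\|M\|^2=\sum_j\|M_j\|^2$ and $\|M\|_{\rm op}=\max_j\|M_j\|_{\rm op}$. Matrices multiply tuples member by member.

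A *core* is an $s$-tuple $f$ of $d_L\times d_R$ matrices. Let $\sigma(f)^2$ be the smaller of the least eigenvalues of $\sum_jf_jf_j^T$ and $\sum_jf_j^Tf_j$. We call $f$ *full* if $\sigma(f)>0$. Let $\mathcal M$ be the set of all tuples $afb^T$. We study the minimization of

$$
(2)\qquad F(M)=n^{-1}\sum_{j=1}^s\sum_{i=1}^n\big(y_{ij}-\langle X_i,M_j\rangle\big)^2,\qquad M\in\mathcal M .
$$

2.1. *The model.* Put
$$
\delta=\sqrt{p/n},\qquad \theta_t=p^{-1/2}\delta^{-t}.
$$

ASSUMPTION 1. We have $p\to\infty$, $p_L\asymp p_R$ and $n/p\to\infty$. The integers $d_L$, $d_R$, $k\le s$ and a full core $\Gamma$ are fixed. The matrices $X_1,\dots,X_n$ have independent $N(0,1)$ entries. The nonrandom matrices $\alpha,\beta$ and the starting factor $a_0$ have orthonormal columns, and $f_0$ is the starting core. With $Z_i=\alpha^TX_i\beta$:

(a) $(y,a_0,f_0)$ is independent of the matrices $X_i-\alpha Z_i\beta^T$, $i\le n$;

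(b) the last $s-k$ columns of $y$ vanish, and $n^{-1}y^Ty\to\operatorname{diag}(I_k,0)$ in probability;

(c) $n^{-1}\sum_iy_{ij}Z_i=\Gamma_j+O_P(n^{-1/2})$;

(d) $(f_0,\sqrt p\,\alpha^Ta_0)$ is tight, and each of its limit laws has a Lebesgue density.

The target is $M^*=\alpha\Gamma\beta^T$. Fullness of $\Gamma$ says that the Kronecker envelope of its members is $\operatorname{span}(\beta\otimes\alpha)$.

EXAMPLE 1 (Folded-SIR). Let $\operatorname{vec}(X)$ be normal with unknown nonsingular covariance $\Sigma_R\otimes\Sigma_L$, where $\Sigma_L$ has bounded condition number. Standardizing $X$, and replacing $a,b$ by $\Sigma_L^{1/2}a,\Sigma_R^{1/2}b$, carries runs of the algorithm to runs of the algorithm. We work, and measure errors, in these coordinates. Suppose that $Y\perp\!\!\!\perp X\mid Z$, that the law of $(Z,Y)$ is fixed, and that the slices $I_j$ have positive probability. Suppose also that the core $\{E(Z\mid Y\in I_j)\}_j$ is full.

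Take $y_{ij}=\hat\pi_j^{-1/2}1(Y_i\in I_j)$ and absorb $\hat\pi_j^{1/2}$ into $f_j$. Then (1) differs by a constant from (2) computed with centered data. Express the centered data in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$. This gives $n-1$ independent standard normal matrices, and we rename $n-1$ as $n$. Finally, rotate the slice index by an orthogonal matrix that depends smoothly on $\hat\pi$ and has last column $(\hat\pi_j^{1/2})_j$. The iteration is equivariant under this rotation, and (a)–(c) now hold with $k=s-1$.

The standardized starting factor $\bar a$ has independent $N(0,\Sigma_L)$ columns, so $\bar a^T\bar a/\operatorname{tr}\Sigma_L\to I$. Orthonormalize it and absorb the change into the core, whose overall scale is immaterial. Every limit law in (d) is then a nondegenerate normal law.

EXAMPLE 2 (Trace regression). Let $Y=\langle X,\alpha\Gamma_1\beta^T\rangle+\epsilon$, where $X$ is standard normal and $\Gamma_1$ is a fixed invertible matrix. The error $\epsilon$ is independent of $X$, has a fixed law with finite variance, and may be zero. After scaling so that $EY^2=1$, Assumption 1 holds with $s=k=1$ and a normal start.

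2.2. *Normalized updates.* Define

$$
(3)\qquad N_j(M)=n^{-1}\sum_i\big(y_{ij}-\langle X_i,M_j\rangle\big)X_i-(M_j^*-M_j).
$$

The minimizer $M^+$ of $F$ over a linear space with orthogonal projection $\Pi$ satisfies

$$
(4)\qquad M^+=\Pi\{M^*+N(M^+)\}.
$$

The fits do not depend on the bases chosen for the factors, so we keep $a$ and $b$ orthonormal. In a *right update*, put $g=f(\sum_jf_j^Tf_j)^{-1/2}$ and $S=\alpha^Ta$. The map $B\mapsto agB^T$ is an isometry, so the new fit is $agB^T$ with

$$
(5)\qquad B=\beta\sum_j\Gamma_j^TSg_j+\sum_jN_j(M^+)^Tag_j .
$$

With $\Lambda=(B^TB)^{1/2}$, the new right factor is $B\Lambda^{-1}$ and the new core is $g\Lambda$.

A *left update* is the transpose of this operation. It uses $h=(\sum_jf_jf_j^T)^{-1/2}f$ and $S=\beta^Tb$, and produces
$$
A=\alpha\sum_j\Gamma_jSh_j^T+\sum_jN_j(M^+)bh_j^T .
$$
It is followed by the *core refit*

$$
(6)\qquad f_j^+=(\alpha^Ta)^T\Gamma_j(\beta^Tb)+a^TN_j(M^+)b .
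$$

Update $t$ is a right update for odd $t$, and a left update with its refit for even $t$. A *sweep* is an odd update together with the following even one. The run is *well defined* as long as $A$ and $B$ have full column rank and the cores are full.

Let $M_t$ be the fit after update $t$. Let $S_t$ be $\beta^Tb$ for odd $t$ and $\alpha^Ta$ for even $t$. Its singular values are the cosines of the principal angles between the newest factor and its target. The largest of these angles is denoted by $\Theta_t$. We state formulas for right updates; those for left updates follow by transposition.

**3. Local convergence.** Let $d=\max(d_L,d_R)$. Consider the condition

$$
(7)\qquad \|N(0)\|_{\rm op}\le\eta,\qquad \|N(M)-N(M')\|_{\rm op}\le\eta\|M-M'\|,
$$

for all tuples $M,M'$ whose members have rank at most $d$. Constants $C$ depend only on $d$, $s$ and bounds for $\|\Gamma\|$ and $1/\sigma(\Gamma)$.

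LEMMA 1. *Under Assumption 1, condition (7) holds with $\eta=C\delta$, with probability tending to one.*

PROOF. Given $y$, the matrix $N_j(0)$ is Gaussian with entry variance $\sum_iy_{ij}^2/n^2$ outside the block corresponding to $(\alpha,\beta)$. That block is $O_P(n^{-1/2})$. This gives the first bound. For the second, consider the multilinear form
$$
n^{-1}\sum_i(u^TX_iv)(u'^TX_iv')-(u^Tu')(v^Tv').
$$
Bernstein's inequality and nets of size $e^{Cp}$ bound it by $C\delta$ on unit vectors. Apply this bound to the at most $2d$ terms in the singular value decomposition of $M_j-M_j'$. □

Suppose that (7) holds with $\eta$ small. Taking an inner product with $M-M'$ gives

$$
(8)\qquad n^{-1}\sum_{i,j}\langle X_i,M_j-M_j'\rangle^2=\{1+O(\eta)\}\|M-M'\|^2 .
$$

Thus each least squares fit is unique. By (4) it is bounded, and $M^+=\Pi M^*+O(\eta)$. The terms involving $N$ in (5) and (6) are therefore $O(\eta)$. In particular, the new right factor has

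$$
(9)\qquad \tan\Theta\le C\eta/\sigma_{\min}(\beta^TB).
$$

PROPOSITION 1. *There are constants $\eta_0,r_0>0$ such that the following hold under (7) with $\eta\le\eta_0$.*

1. *$F$ has a unique minimizer $\hat M$ on $\mathcal M$, and $\|\hat M-M^*\|\le C\|N(M^*)\|_{\rm op}\le C\eta$.*
2. *If an iterate is within $r\le r_0$ of $M^*$, then all later updates are well defined and stay within $C(r+\eta)$ of $M^*$. Each later sweep multiplies the distance to $\hat M$ by at most $C\eta$.*

PROOF. For $M\in\mathcal M$, (8) gives
$$
F(M)-F(M^*)=\{1+O(\eta)\}\|M-M^*\|^2-2\langle N(M^*),M-M^*\rangle .
$$
Since $\mathcal M$ is closed, minimizers exist and satisfy the stated bound. Since $F$ never increases along a run, the bound $C(r+\eta)$ also follows. Members of $\mathcal M$ near $M^*$ have full cores.

Let $M,M'\in\mathcal M$ be near $M^*$ and at distance $\rho$ from each other. Their factors and cores can be chosen within $C\rho$ of each other. For example, take $a$ to be the polar factor of $\sum_jM_jM_j^T\alpha$, and choose $b$ similarly. By (5) and (7),
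$$
\|B-B'\|\le C\rho,\qquad \|P_\beta^\perp B\|\le C\eta,\qquad \|P_\beta^\perp(B-B')\|\le C\eta\rho .
$$
The new fits are near $M^*$, so $\beta^TB$ and $\beta^TB'$ have bounded inverses. Hence $P_\beta^\perp B(\beta^TB)^{-1}$ changes by at most $C\eta\rho$, and so does the projection $P_b$. The same holds for $P_a$ after the left update.

The refit satisfies $M^+=P_a\{M^*+N(M^+)\}P_b$. The results of the two sweeps therefore differ by at most $C\eta\rho$. Every global minimizer is a fixed point of the sweep, which proves uniqueness and the contraction. □

**4. The iteration without signal.** In this section and the next, Assumption 1 is in force and we work on the event of Lemma 1.The *null run* is the same algorithm restricted to factors orthogonal to $\alpha$ and $\beta$. It starts from the polar factor of $P_\alpha^\perp a_0$. We mark its quantities with a tilde, and give both runs the starting core $\delta f_0$. Comparison with an auxiliary run follows Chen et al. (2019) and Lee and Stöger (2023).

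4.1. *Comparison of the two runs.* The null run has
$$
\tilde B=P_\beta^\perp\sum_jN_j(\tilde M^+)^T\tilde a\tilde g_j ,
$$
and all its fits have norm at most $C\delta$. Let $z_t$ be the norm of the part removed by $P_\beta^\perp$ at update $t$.

The null run depends only on $y$, the start and the matrices $P_\alpha^\perp X_iP_\beta^\perp$. Given these, the matrices $\tilde a^TX_i\beta$ are independent standard normal. Moreover,
$$
\tilde a^TN_j(\tilde M^+)\beta=n^{-1}\sum_i\tilde r_{ij}\,\tilde a^TX_i\beta ,
$$
where the residuals satisfy $\|\tilde r\|\le\|y\|$. So the conditional mean of $z_t^2$ is at most $C\|y\|^2/n^2$. Since $n^{-1/2}=\delta\theta_0$, Chebyshev's inequality shows that, with probability at least $1-C/K^2-o(1)$,

$$
(10)\qquad z_t\le Kt\,\delta\theta_0\quad\text{for every update }t\text{ of the null run.}
$$

Call the null run *$K$-regular through $t$* if every core that it has produced by the end of update $t$, including the starting core, satisfies $\sigma(\tilde f)\ge\delta/K$ and $\|\tilde f\|\le K\delta$. After update $t$, put
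$$
e_t=\|a-\tilde a\|+\|b-\tilde b\|+\delta^{-1}\|f-\tilde f\| ,
$$
omitting $b$ when $t=0$. Note that $\|S_t\|\le e_t$ and $e_0=O_P(\theta_0)$.

LEMMA 2. *For each $K$ there is $L$ such that the following hold for small $\delta$. If the null run is $K$-regular through $t$ and $e_t\le1/L$, then at update $t+1$,*

$$
(11)\qquad B=\beta\sum_j\Gamma_j^TS_tg_j+\tilde B+R,\qquad \|R\|\le L(\delta e_t+z_{t+1}).
$$

*If it is $K$-regular through $t+1$ and $v=e_t+(\|S_t\|+z_{t+1})/\delta\le1/L$, then update $t+1$ is well defined and*

$$
(12)\qquad e_{t+1}\le Lv .
$$

PROOF. Constants here may depend on $K$. Regularity gives $\|g-\tilde g\|\le Ce_t$. Subtracting the formulas for $B$ and $\tilde B$ and using (7), we obtain
$$
\|R\|\le C\delta\big(e_t+\|M^+-\tilde M^+\|\big)+z_{t+1},\qquad \|M^+-\tilde M^+\|\le\|R\|+Ce_t .
$$
This proves (11), and hence $\|B-\tilde B\|\le C\delta v$.

Regularity through $t+1$ gives $\sigma_{\min}(\tilde B)\ge\delta/K$. The polar decomposition is Lipschitz near $\tilde B/\delta$, which proves (12) before any refit. In the refit, the first term of (6) is at most $C\|S_t\|$. Subtracting as above gives
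$$
\|f^+-\tilde f^+\|\le C\delta v+C\delta\|f^+-\tilde f^+\| .
$$
Thus (12) holds after the refit as well. For $L$ large, the new cores are full. □

4.2. *A limit on a tree.* Pass to a subsequence along which $p_L/p\to\gamma_L>0$ and $p_R/p\to\gamma_R>0$. Put $G_j=\delta^{-1}P_\alpha^\perp N_j(0)P_\beta^\perp$, so that $G_j=0$ for $j>k$. Since the null fits are $O(\delta)$, (7) gives
$$
\tilde B/\delta=\sum_jG_j^T\tilde a\tilde g_j+O(\delta),
$$
and the refitted core satisfies $\tilde f_j/\delta=\tilde a^TG_j\tilde b+O(\delta)$.

To each word $w$ in the letters $1,\dots,k$, attach a matrix $E_w$ with $d_L$ columns, all these columns being orthonormal. Words of even length span a left space, and words of odd length span a right space. Define linear maps by $\ell_jE_w=E_{jw}$. Then $\ell_j^*\ell_l=1(j=l)I$ and $\ell_j^*E_\varnothing=0$. For $j\le k$, define an operator from the right space to the left space, with its adjoint, by

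$$
(13)\qquad \hat G_j=\sqrt{\gamma_L}\,\ell_j+\sqrt{\gamma_R}\,\ell_j^*,\qquad \hat G_j^T=\sqrt{\gamma_R}\,\ell_j+\sqrt{\gamma_L}\,\ell_j^* .
$$

Set $\hat G_j=0$ for $j>k$. This is a rectangular form of the Fock space model of Voiculescu (1991). We verify what we need by Gaussian conditioning, as in Bolthausen (2014).

LEMMA 3. *For each fixed $m$, the $E_w$ with $|w|\le m+1$ can be realized in $\mathbb R^{p_L}$ and $\mathbb R^{p_R}$, with $E_\varnothing=\tilde a_0$, so that $G_j$ and $G_j^T$ act on those with $|w|\le m$ as in (13), up to $o_P(1)$.*

PROOF. Condition on $y$ and the start. Up to $o_P(1)$ in operator norm, we may replace $G_1,\dots,G_k$ by independent matrices with $N(0,1/p)$ entries on the complements of $\alpha$ and $\beta$.

Suppose that the frames $E_w$ of length at most $l$ have been built from products of these matrices with frames of length less than $l$. Take $l$ even; the odd case is the same. Given those products, the compression of each $G_j$ to the complements of the frames of length less than $l$ still has independent normal entries.

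Project the matrices $G_j^TE_w$, $|w|=l$, onto the complement of the earlier right frames. The projections are conditionally independent normal matrices, with joint Gram matrix $\gamma_RI+o_P(1)$. Their symmetric orthonormalization defines the $E_{jw}$. The component of $G_j^TE_w$ along an earlier right frame $E_{w'}$ is $(G_jE_{w'})^TE_w$. By induction, this is $\sqrt{\gamma_L}\,1(w=jw')I+o_P(1)$. □

The *tree iteration* starts from $\hat a=E_\varnothing$, a core $\hat f_0$ and a $d_L\times d_L$ matrix $\hat S_0$. It is normalized as in Section 2.2. Its right update is

$$
(14)\qquad \hat B=\sum_j\hat G_j^T\hat a\hat g_j,\qquad \hat S_t=\sum_j\Gamma_j^T\hat S_{t-1}\hat g_j\,(\hat B^T\hat B)^{-1/2}.
$$

The left update is the transpose, and the refit is $\hat f_j=\hat a^T\hat G_j\hat b$. The matrices $\hat S_t$ track an infinitesimal signal and do not affect the other quantities.

4.3. *No direction is lost.* Consider a bipartite graph on $d_L$ row vertices and $d_R$ column vertices that is a disjoint union of stars, with no isolated vertex. Label its edges from $1,\dots,k$, using distinct labels within each star. Let $f_j$ be the incidence matrix of the edges labeled $j$. We call such a core a *star forest*.

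LEMMA 4. *There are a star forest $f$ and a $d_L\times d_L$ matrix $S$ such that $\sum_j\Gamma_j^TSf_j$ is invertible.*

PROOF. Since $\Gamma$ is full and $\Gamma_j=0$ for $j>k$, there are labels $j_c\le k$ and coordinate vectors $u_c\in\mathbb R^{d_L}$ such that $\Gamma_{j_c}^Tu_c$, $c=1,\dots,d_R$, is a basis. Fullness also gives $d_L\le kd_R$.

If $d_L\le d_R$, partition the columns into exactly $d_L$ nonempty groups, on each of which $u_c$ is constant. Join each group to its own row vertex, giving column $c$ the label $j_c$. Labels within a group are distinct. Let $S$ map that row vertex to the common $u_c$.

If $d_L>d_R$, distribute the rows among $d_R$ stars centered at the columns, with between $1$ and $k$ rows in each. In star $c$, give one edge the label $j_c$ and label the others distinctly. Let $S$ map the row on that edge to $u_c$, and the other rows to zero.

In both cases, column $c$ of $\sum_j\Gamma_j^TSf_j$ is $\Gamma_{j_c}^Tu_c$. □

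PROPOSITION 2. *For Lebesgue-almost every $(\hat f_0,\hat S_0)$, every update of the tree iteration is well defined and every $\hat S_t$ is invertible.*

PROOF. If the factors are not orthonormalized, the right update reads
$$
b=\sum_j\hat G_j^Taf_jW^{-1},\qquad S^+=\sum_j\Gamma_j^TSf_jW^{-1},\qquad W=\sum_jf_j^Ta^Taf_j,
$$
and the refit reads $f_j=(a^Ta)^{-1}a^T\hat G_jb(b^Tb)^{-1}$. This is only a change of bases. Each assertion is therefore the nonvanishing of a rational function of $(\hat f_0,\hat S_0)$, and it suffices to verify each at one point.

First let $f$ be a single star. Both $\sum_jf_jf_j^T$ and $\sum_jf_j^Tf_j$ are scalar matrices, so the normalizations $g$ and $h$ are positive multiples of $f$. Put $\Phi_0=E_\varnothing$ and
$$
\Phi_{m+1}=\sum_j\ell_j\Phi_mg_j\quad(m\text{ even}),\qquad \Phi_{m+1}=\sum_j\ell_j\Phi_mh_j^T\quad(m\text{ odd}).
$$
The $\Phi_m$ have orthonormal columns and mutually orthogonal ranges. For even $m$ and odd $m'$, with $\Phi_{-1}=0$, (13) gives
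$$
\sum_j\hat G_j^T\Phi_mg_j=\sqrt{\gamma_R}\,\Phi_{m+1}+\sqrt{\gamma_L}\,\Phi_{m-1}\sum_jh_j^Tg_j,
$$
$$
\Phi_m^T\hat G_j\Phi_{m'}=\sqrt{\gamma_R}\,g_j1(m'=m+1)+\sqrt{\gamma_L}\,h_j1(m'=m-1).
$$
Here $\sum_jh_j^Tg_j$ is a positive scalar matrix. The first identity has an analogue for left updates.

By induction, the factor produced at update $t$ is a nonnegative combination of $\Phi_t,\Phi_{t-2},\dots$, with a positive coefficient on $\Phi_t$. Every normalizing matrix is scalar, and every core is a positive multiple of $f$. For a star forest, different stars generate orthogonal invariant subspaces, so the same statements hold star by star. In particular, all updates are well defined at every star forest.

For such a forest, let $\mathcal TS=\sum_j\Gamma_j^TSf_j$, whose adjoint is $\mathcal T^*S'=\sum_j\Gamma_jS'f_j^T$. These maps act separately on the columns belonging to each star. Up to positive rescaling of columns, we therefore have
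$$
\hat S_{2m+1}=(\mathcal T\mathcal T^*)^m\mathcal T\hat S_0,\qquad \hat S_{2m+2}=(\mathcal T^*\mathcal T)^{m+1}\hat S_0 .
$$
The two operators have the same ranges as $\mathcal T$ and $\mathcal T^*$, respectively. For odd $t$, Lemma 4 thus supplies a forest and an $\hat S_0$ with $\hat S_t$ invertible. For even $t$, apply the lemma to the transposed core. □

**5. Convergence from a random start.** The first theorem describes the trajectory. Each update multiplies all the principal cosines by a factor of order $\sqrt{n/p}$, until they are of order one.

THEOREM 1. *Under Assumption 1, for each fixed $t\ge1$, the first $t$ updates are well defined with probability tending to one, and*

$$
(15)\qquad \tan\Theta_t=O_P(\theta_t^{-1}+\delta),\qquad \|S_t\|=O_P(\theta_t).
$$

*In particular, let $n\asymp p^{1+\varepsilon}$. All principal angles at update $t$ tend in probability to $\pi/2$ if $t<1/\varepsilon$, and to zero if $t>1/\varepsilon$.*

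PROOF. It suffices to argue along subsequences. We may assume that $p_L/p$ converges and that each $\theta_t$ converges in $[0,\infty]$. By Skorokhod's theorem, we may also assume that $(f_0,S_0/\theta_0)$ converges in probability to a limit $(\hat f_0,\hat S_0)$ having a density. Proposition 2 applies to it almost surely.

By Lemma 3 and continuity, the null factors and the cores $\tilde f/\delta$ agree with the tree iteration up to $o_P(1)$ at every fixed time. The null run is thus $K$-regular through any fixed time, with probability arbitrarily close to one for $K$ large. Let $t_*$, possibly infinite, be the first $t$ for which $\theta_t$ does not tend to zero.

*Step 1: The updates before $t_*$.* Induction with (10)–(12) gives, for $t<t_*$,

$$
(16)\qquad e_t=O_P(\theta_t),\qquad S_t=\theta_t\{\hat S_t+o_P(1)\}.
$$

Indeed, the remainder in (11) at update $t$ is $O_P(\delta\theta_{t-1})$, and
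$$
S_t/\theta_t=(\beta^TB/\theta_{t-1})(B^TB/\delta^2)^{-1/2}.
$$
Since $\hat S_t$ is invertible, (15) holds for $t<t_*$.

If $t_*$ is finite, (11) applies at update $t_*$ as well. The component of the unnormalized factor along its target, divided by $\theta_{t_*-1}$, has an invertible limit. Hence (9) gives (15) at $t_*$. From then on, the second bound in (15) is trivial.

*Step 2: The start of a sweep.* Call a pair $(S,f)$ *good* if $f$ is full and the matrices

$$
(17)\qquad U=\sum_j\Gamma_j^TSg_j,\qquad V=\sum_j\Gamma_jUg_j^T
$$

are invertible, where $g$ is the right normalization of $f$. After clearing denominators, this is the nonvanishing of a polynomial in $(S,f)$. It is unaffected by rescaling $S$ or $f$. Every pair reached by the tree iteration at an even time $t$ is good, because $U$ and $V$ equal $\hat S_{t+1}$ and $\hat S_{t+2}$ up to invertible right factors.

We claim that there are an even $t_0\in\{t_*-1,t_*\}$ and a scale $\rho$, with $\delta/\rho$ bounded, such that $(S_{t_0}/\rho,f/\|f\|)$ converges to a good pair and the next right update satisfies

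$$
(18)\qquad \beta^TB=\rho\{U+o_P(1)\}.
$$

If $t_*$ is odd, take $t_0=t_*-1$ and $\rho=\theta_{t_0}$. The claim follows from (11) and (16).

If $t_*$ is even, take $t_0=t_*$ and $\rho=1$. Then (18) will follow from (5), and we need only identify the limiting pair. Let $\tau=\lim\theta_{t_*}$, and put
$$
\hat S=\hat S_{t_*-1},\qquad J=\sum_j\Gamma_j\hat S\hat h_j^T .
$$
Both matrices are invertible by Proposition 2.

Suppose first that $\tau=\infty$. By (11), $S_{t_*}$ converges to the orthogonal matrix $O=J(J^TJ)^{-1/2}$. By (6), the refitted core divided by $\theta_{t_*-1}$ converges to $O^T\Gamma\hat S$. For this pair, $U$ is $\sum_j\Gamma_j^T\Gamma_j$ times an invertible matrix, and $V=\sum_j\Gamma_j\Gamma_j^TO$. So the pair is good.

Suppose next that $\tau<\infty$. Let $\hat A$ be the unnormalized left factor of the tree iteration at update $t_*$, and put $\Lambda_\tau=(\tau^2J^TJ+\hat A^T\hat A)^{1/2}$. By (11), $A/\delta=\tau\alpha J+\hat A+o_P(1)$. The refit has norm $O_P(\delta)$, so $N(M^+)$ may be replaced by $N(0)$ in (6). Also, $\alpha^TN_j(0)\tilde b=O_P(n^{-1/2})=o_P(\delta)$, by the argument for (10). It follows that
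$$
S_{t_*}\to\tau J\Lambda_\tau^{-1},\qquad f_j/\delta\to f_j(\tau)=\Lambda_\tau^{-1}\big(\tau^2J^T\Gamma_j\hat S+\hat A^T\hat G_j\hat b\big).
$$
The pair $(J\Lambda_\tau^{-1},f(\tau))$ is analytic in $\tau\in\mathbb R$. At $\tau=0$ it is the good pair of the tree iteration, so it fails to be good for only countably many $\tau$. Multiplying $\hat S_0$ by $x>0$ has the same effect on the limits as multiplying $\tau$ by $x$. The exceptional values of $\hat S_0$ therefore meet almost every ray in a countable set, and have probability zero. This proves the claim.

*Step 3: Capture.* By (9) and (18), $\tan\Theta_{t_0+1}=O_P(\delta/\rho)$. Both $\Lambda/\rho$ and its inverse are $O_P(1)$. The same is true of $W/\rho^2$, where $W=\sum_jg_j\Lambda^2g_j^T$.

The next left update uses $h=W^{-1/2}g\Lambda$ and $\beta^Tb=\beta^TB\Lambda^{-1}$. The factors $\Lambda$ cancel, leaving
$$
\alpha^TA=\rho\{V+o_P(1)\}W^{-1/2}+O(\delta).
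$$
This matrix has an inverse that is $O_P(1)$. Hence $\tan\Theta_{t_0+2}=O_P(\delta)$.

By (6), the refitted core is $S_{t_0+2}^T\Gamma S_{t_0+1}+O(\delta)$, and $S_{t_0+1}^{-1}=O_P(1)$. The space searched by the next right update contains
$$
afS_{t_0+1}^{-1}\beta^T=P_aM^*+O_P(\delta)=M^*+O_P(\delta).
$$
Therefore, by (4),

$$
(19)\qquad \|M_{t_0+3}-M^*\|=O_P(\delta).
$$

Proposition 1 preserves this bound at all later times. Since $\Gamma$ is full, all later angles are $O_P(\delta)$. □

DEFINITION 1. The iteration *succeeds within $t_n$ updates* if
$$
\sup_{t\ge t_n}\|M_t-M^*\|=O_P(\delta)
$$
and the following hold with probability tending to one: all updates are well defined, $F$ has a unique minimizer $\hat M$ on $\mathcal M$, and every sweep begun after update $t_n$ multiplies the distance to $\hat M$ by at most $C\delta$.

In noiseless trace regression $\hat M=M^*$, so success includes convergence to the exact target.

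THEOREM 2. *Under Assumption 1, if $n\ge p^{1+\varepsilon}$ for some fixed $\varepsilon>0$, then the iteration succeeds within $\lceil1/\varepsilon\rceil+3$ updates.*

PROOF. We have $\theta_{\lceil1/\varepsilon\rceil}\ge1$. Hence $t_0\le t_*\le\lceil1/\varepsilon\rceil$ along each subsequence in the preceding proof. Apply (19) and Proposition 1. □

**6. Binary responses and trace regression.** Now let $k=1$. Fullness forces $d_L=d_R=d$. After the first refit, $f_j=0$ for $j>1$, and we drop the slice index. From then on, $g$ and $h$ are orthogonal matrices. A right update minimizes $F$ over all matrices with columns in $\operatorname{span}(a)$, a left update does the same for rows, and the refit changes nothing.

6.1. *A growing number of updates.* Put $T=\log p/\log(n/p)$, so that $\theta_0\delta^{-T}=1$.

THEOREM 3. *Suppose that Assumption 1 holds with $k=1$, and that either $d=1$ or $\log(n/p)/\sqrt{\log p}\to\infty$. Then the iteration succeeds within $2T+7$ updates.*

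PROOF. By Theorem 2 we may assume that $n<p^{5/4}$. Then $\theta_2\to0$, so (16) applies through the first sweep.

We first extend the regularity of the null run. For $t\ge2$, the spaces searched at updates $t$ and $t+1$ both contain all matrices $\tilde af\tilde b^T$, where $\tilde a,\tilde b$ are the factors at time $t$. By (4),
$$
\tilde a^T(\tilde M_{t+1}-\tilde M_t)\tilde b=\tilde a^T\{N(\tilde M_{t+1})-N(\tilde M_t)\}\tilde b=O(\delta^2).
$$
So $\sigma(\tilde f)$ falls by at most $C\delta^2$ per update. Under the growth condition, $T=o(\log(1/\delta))$, and the total fall over $2T+1$ updates is $o(\delta)$. If $d=1$, use instead that $F(0)-F(\tilde M_t)=\{1+O(\delta)\}\|\tilde M_t\|^2$ is nondecreasing.

Let $\lambda_t=\sigma_{\min}(S_t)$. For $K$ large, with probability arbitrarily close to one, (10) holds, the null run is $K$-regular through $2T+1$, $\lambda_2\ge\theta_2/K$ and $e_2\le K\theta_2$. We work on this event and let constants depend on $K$. Put $u_t=e_t+K(t+1)\theta_0$, and take $L$ from Lemma 2.

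Suppose that $2\le t\le2T$, that $\|S_t\|\le\delta/(2L)$ and that

$$
(20)\qquad u_t\le\delta^{-1/4}\lambda_t .
$$

The remainder in (11) is at most $L\delta^{3/4}\lambda_t$, and $\|B\|\le C\delta$. Lemma 2 gives
$$
\lambda_{t+1}\ge\frac{\lambda_t}{C\delta},\qquad \frac{u_{t+1}}{\lambda_{t+1}}\le C\Big(\delta\frac{u_t}{\lambda_t}+\frac{\|S_t\|}{\lambda_t}\Big).
$$
If $d=1$, the last expression is bounded. In general it is at most $2Cu_t/\lambda_t$, and $(2C)^{2T}=\delta^{-o(1)}$ under the growth condition. In either case (20) propagates from $t=2$, and $\lambda_t\ge\theta_0\delta^{-t/2}$. Since $\lambda_t\le1$, there is a time $t_1\le2T$ at which (20) holds and $\|S_{t_1}\|>\delta/(2L)$. In particular, $\lambda_{t_1}\ge\delta^{5/4}/C$.

At the next update, $\sigma_{\min}(\beta^TB)\ge\lambda_{t_1}/C$. If $\lambda_{t_1}>\delta^{1/2}$, this follows from (5). Otherwise $e_{t_1}\le\delta^{1/4}$, and it follows from (11). Repeated use of (5) and (9) now bounds the next three tangents by $C\delta^{-1/4}$, $C\delta^{3/4}$ and $C\delta$. By (4), $\|M_{t_1+4}-M^*\|\le C\delta$, and Proposition 1 completes the proof. □

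6.2. *Linear sample size.* The last theorem is deterministic and does not use Assumption 1. It uses two known ideas: the absence of spurious local minima under restricted isometry [Bhojanapalli, Neyshabur and Srebro (2016), Ha, Liu and Barber (2020)], and the avoidance of saddle points through stable manifolds [Lee et al. (2016)]. To apply them, we must deal with the possibilities that the iterates lose rank in the limit and that the sweep map is singular everywhere.

THEOREM 4. *Let $d_L=d_R=d$, let $\Gamma_1$ be invertible, and let $\Gamma_j=0$ for $j>1$. Fix $y$ whose only nonzero column is the first. There is $\eta_1>0$, depending only on $d$, $s$ and bounds for $\|\Gamma\|$ and $1/\sigma(\Gamma)$, with the following property. For Lebesgue-almost every design $(X_1,\dots,X_n)$ satisfying (7) with $\eta\le\eta_1$, and for almost every start, the iteration is well defined and converges to the global minimizer $\hat M$.*

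PROOF. The unnormalized updates are rational in the start. All of them are well defined when the start is taken from $\hat M$, and hence for almost every start. Let $r(M)$ be the residual vector, and put
$$
D(M)=n^{-1}\sum_ir_i(M)X_i=M^*-M+N(M).
$$

*Step 1: Limit points have rank $d$.* By (8) and Pythagoras' theorem, $\|M_{t+1}-M_t\|^2\le C\{F(M_t)-F(M_{t+1})\}\to0$. Let $M$ be a limit point. The normal equations of two consecutive updates give orthonormal $a,b$, each with $d$ columns, such that
$$
M=P_aMP_b,\qquad a^TD(M)=0,\qquad D(M)b=0 .
$$
Suppose that $M$ has rank $q<d$. Then $r(M)\ne0$, since otherwise $M=M^*+N(M)$ would have rank at least $d$. By symmetry, assume that $p_R\le p_L$. Choose a unit vector $v\in\operatorname{span}(b)$ orthogonal to the row space of $M$.

Let $\mathcal T_M$ be the tangent space at $M$ to the manifold of rank-$q$ matrices. Then $D(M)$ is orthogonal to
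$$
\mathcal S=\mathcal T_M+\{uv^T:u\in\mathbb R^{p_L}\},\qquad \dim\mathcal S=\dim\mathcal T_M+p_L-q .
$$
For fixed $(M,v)$, the designs with $r(M)\neq0$ and $D(M)\perp\mathcal S$ have codimension at least $\dim\mathcal S$. To see this when $q\ge1$, take a basis of $\mathcal S$ beginning with $M$. The first condition confines $(\langle X_i,M\rangle)_i$ to a sphere. This vector determines $r(M)$, and each other condition confines a different block of design coordinates to the hyperplane $r(M)^\perp$. When $q=0$, all the conditions are of the second kind.

The pair $(M,v)$ has only $\dim\mathcal T_M+p_R-q-1<\dim\mathcal S$ parameters. The designs admitting such a pair therefore form a semialgebraic set of positive codimension, which we discard.

*Step 2: The iterates converge.* By (8), the map $M\mapsto(\langle X_i,M\rangle)_i$ embeds the manifold of rank-$d$ matrices. For almost every point of Euclidean space, the squared distance from that point has only nondegenerate critical points on a given submanifold [Milnor (1963), Theorem 6.6]. The exceptional pairs of embedding designs and responses thus form a null set. This set is invariant under rotating the sample index and rescaling the response, so its section at each nonzero response is null. We discard that section.

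The limit set of the bounded sequence $M_t$ is connected and consists of isolated critical points. It is therefore a single point.

*Step 3: Every other critical point is a saddle.* Let $M=afb^T$ be a critical point of rank $d$, with smallest nonzero singular triple $(\lambda,u_d,v_d)$. Suppose that its Hessian is nonnegative definite. If $D(M)\neq0$, let $(u,v)$ be its leading singular pair, which is orthogonal to $(a,b)$. Along the curve
$$
M-\lambda u_dv_d^T+\lambda(u_d+xu)(v_d+xv)^T,
$$
(8) shows that the coefficient of $x^2$ in $F$ is at most $3\lambda^2-2\lambda\|D(M)\|_{\rm op}$. So $\|D(M)\|_{\rm op}\le2\lambda$ in all cases, and $\sigma(\Gamma)\le3\lambda+C\eta$.

Since $M=P_a\{M^*+N(M)\}$, we have $MP_\beta^\perp=O(\eta)$, and thus $P_\beta^\perp b=O(\eta)$. Consequently,
$$
M=\{M^*+N(M)\}P_b=M^*+O(\eta).
$$
As $M$ is a fixed point of the sweep, Proposition 1 gives $M=\hat M$.

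*Step 4: Saddles attract a null set.* Let $\Xi$ be the sweep, regarded as a rational map of $\operatorname{span}(a)$. At a critical point $x_0$, minimize $F$ over the core, and let $H$ be the Hessian in the pair of subspaces. Its diagonal blocks are positive definite by (8), and
$$
D\Xi(x_0)=H_{aa}^{-1}H_{ab}H_{bb}^{-1}H_{ba}.
$$
The eigenvalues are nonnegative. At a nondegenerate saddle, none equals one and at least one exceeds one.

The orbits that stay near $x_0$ then lie on an analytic graph tangent to the stable eigenspace. This does not require $\Xi$ to be invertible: solving forward for the stable coordinates and backward for the unstable ones is a contraction on small bounded sequences, which depends analytically on the initial stable coordinates. There is thus an analytic function $\psi$ near $x_0$ that vanishes on such orbits and has a nonzero derivative along an unstable eigenvector.

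The maximal rank of $D\Xi^m$ is nonincreasing in $m$. Fix $m$ at which it has reached its final value $w$. Let $\Psi_t$ map the start to $\operatorname{span}(a)$ after $t$ sweeps. For large $t$, its generic rank is also $w$. Indeed, it factors through $\Xi^{t-1}$, and it reduces to $\Xi^t$ when the extra members of the starting core vanish.

Let $\mathcal U$ be a connected neighborhood of $x_0$ on which $\psi\circ\Xi^m$ is analytic. Suppose that a set of starts of positive measure converges to $x_0$. Then, for some large $t$, the analytic function $\psi\circ\Xi^m\circ\Psi_t$ vanishes on a subset of $\Psi_t^{-1}(\mathcal U)$ of positive measure, and hence on an open subset. Choose a point there at which $\Xi^m\circ\Psi_t$ has rank $w$, and let $x$ be its image under $\Psi_t$.

Near $x$, the map $\Xi^m$ has constant rank $w$, so its local image is a manifold of dimension $w$. The map $\Xi^m\circ\Psi_t$ covers a neighborhood of $\Xi^m(x)$ in this manifold. Hence $\psi\circ\Xi^m$ vanishes near $x$, and so throughout $\mathcal U$. But its derivative at $x_0$ along the unstable eigenvector is nonzero, a contradiction. There are only countably many critical points, so the theorem follows. □

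COROLLARY 1. *Let $Y$ be binary with fixed positive class probabilities, and let $X$ have a Lebesgue density. Suppose that, after some nonsingular transformation of rows and columns, $\operatorname{vec}(X-EX)$ has bounded sub-Gaussian norm and covariance $\Sigma$. Suppose that the matrix $M^*$ defined by*
$$
\operatorname{vec}(M^*)=\Sigma^{-1}\operatorname{cov}\{\operatorname{vec}(X),Y\}/\operatorname{sd}(Y)
$$
*has fixed rank $d$, with nonzero singular values bounded away from zero and infinity. There are $c,C>0$, depending only on these fixed quantities and bounds, with the following property. If $\|\Sigma-I\|_{\rm op}\le c$, $n\ge Cp$ and $p\to\infty$, then randomly started folded-SIR with $d_L=d_R=d$ converges to the global minimizer of (1) with probability tending to one. In the form (2), this minimizer satisfies $\|\hat M-M^*\|=O_P(\sqrt{p/n})$.*

PROOF. Reduce (1) to (2) as in Example 1. Given the labels, the resulting design has a density. In (3), $N(M)$ is the sum of $(\Sigma-I)(M^*-M)$, with $\Sigma$ acting on matrices, and a sampling error. Products of sub-Gaussian variables are sub-exponential, so the net argument of Lemma 1 bounds the contribution of the sampling error to (7) by a constant times $\delta$. Sample centering and the estimated class proportions add terms of no larger order.

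Hence (7) holds with $\eta\le\eta_1$, with probability tending to one, and $\|N(M^*)\|_{\rm op}=O_P(\delta)$. Apply Theorem 4 and Proposition 1. □

**7. Discussion.** Two gaps remain in the sample sizes. With three or more slices, we do not know whether $p^{1+\varepsilon}$ can be replaced by a multiple of $p$. With two slices and $d\ge2$, Theorem 4 reaches linear sample size, but Theorem 3 bounds the number of updates only at somewhat larger sizes. Our results also do not cover growing folding dimensions, covariances far from separable, folded-SAVE, folded-DR or arrays of higher order.
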